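# The Price of Unknown Logging Policies in Offline Policy Learning from Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax regret policy learning from $k$ observational sources with $m$ records each, when every source has its own unknown logging policy. Carranza and Athey (2025) bound the excess regret by a root-$n$ rate in the total sample size $n=km$, with the cost of nuisance estimation left in a remainder. We determine this cost up to constants when each logging policy is $\varepsilon$-greedy, at a known exploration rate, around one of $2^q$ candidate rules. For the hardest class of rules it equals

$$
\frac{q^2}{m\,\min\{m,\ q+\log k\}}.
$$

The lower bound holds for decision stumps, on instances where one policy is optimal for every admissible mixture. The upper bound holds for every class of rules and needs no outcome model. Thus no method improves on the doubly robust remainder $q/m$ until the number of sources is exponential in $q$. Beyond that point a quadratic improvement is possible, and no more.

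## 1 INTRODUCTION

Data for offline policy learning often come from many sites, each of which assigned actions according to its own practice. Carranza and Athey (2025) propose to learn one policy from such data by minimizing the largest regret over a set of source mixtures. They estimate propensities and outcome regressions within each source and then aggregate doubly robust scores. Their bound has order $\sqrt{\mathfrak s/n}$, where $\mathfrak s$ is the skewness of the mixtures. Local samples may grow arbitrarily slowly, and nuisance estimation contributes only an $o_p$ term.

That analysis keeps the set of sources fixed. When the data grow through additional sources, sampling noise averages out, but the biases of local nuisance estimates need not. Carranza and Athey list both source-by-source estimation and the absence of lower bounds as limitations. We ask how much of the local cost can be removed by a procedure that sees all the data.

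We answer this question for $\varepsilon$-greedy logging around an unknown rule from a class of size $2^q$. The cost has three regimes.

| Number of sources | Cost of unknown logging policies |
|---|---|
| $\log k\lesssim q$ | $q/m$ |
| $q\lesssim\log k\lesssim m$ | $q^2/(m\log k)$ |
| $\log k\gtrsim m$ | $q^2/m^2$ |

We prove matching upper and lower bounds in all three. In particular, a choice between two policies under the uniform mixture can be made at the root-$n$ rate if and only if $k\lesssim m(q+\log m)^2/q^4$. Our estimator uses sharply reduced bias in place of accuracy. Its estimate of any one logging rule is very noisy, but the errors cancel across sources.

## 2 RELATED WORK

*Offline Policy Learning.* Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) establish root-$n$ regret for one source. The multi-source objective of Carranza and Athey (2025) builds on Mohri et al. (2019) and Agarwal and Zhang (2022). We keep that objective and change the scores.

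*Limits of Nuisance Estimation.* Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that the product of nuisance errors is unavoidable when the nuisances range over $L_2$ balls. For finite classes we find that this product is optimal only in the first regime. In sparse regression, analogues of the term $q/m$ appear as a single-sample lower bound (Cai and Guo, 2017) and in upper bounds for averaged estimators (Lee et al., 2017). Our problem is also an incidental parameter problem in the sense of Neyman and Scott (1948).

The closest results concern an unstructured confounder with $J$ categories. Zeng et al. (2024) prove a lower bound of order $J/(n\log n)$ for the average treatment effect, and Tan and Syrgkanis (2026) give a matching estimator. For bounded $q$, our middle regime is the analogue of their rate. With source–context pairs as categories, their rate is $q/(m\log n)$ for all rules on $q$ contexts and $2^q/(m\log n)$ for the contexts in our hard instances. Neither gives the dependence on $q$ found here.

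*Polynomial Methods and Boosting.* Our lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2019). It also uses the observation of Koiran et al. (2005) that averages over a random subspace are polynomials in a parameter describing its size.

The upper bound is motivated by the quantum learner of Salmon et al. (2024), which attains error $\epsilon$ with $O(q\epsilon^{-1/2}\log^9(1/\epsilon))$ queries, and by the link between quantum algorithms and polynomials (Beals et al., 2001). Our setting also requires controlling variance and handling noisy labels. We use a recursion in the style of Schapire (1990) and Hanneke (2016), and Möbius inversion as in noisy population recovery (De et al., 2016).

## 3 PRELIMINARIES

### 3.1 Setting

Contexts lie in a countable set $\mathcal X$, actions in $\{-1,+1\}$, and rewards in $[-1,1]$. Source $s\in[k]$ has an unknown distribution of $(X,Y(-1),Y(+1))$, with context marginal $P_s$. We are given a class $\Pi$ of policies $\pi:\mathcal X\to\{\pm1\}$ with VC dimension $d\ge1$, and a finite set $\Lambda$ of probability vectors on $[k]$. An infinite weight set can be replaced by an $\ell_1$ cover of radius $\epsilon$ at an additive cost of $2\epsilon$.

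### 3.2 Objective

**Definition 1 (Value and Regret).** Let $Q_s(\pi)=\mathbb E_s[Y(\pi(X))]$ and $Q_\lambda=\sum_s\lambda_sQ_s$. Set

$$
R_\lambda(\pi)=\sup_{\pi'\in\Pi}Q_\lambda(\pi')-Q_\lambda(\pi),\qquad R^*=\inf_{\pi\in\Pi}\max_{\lambda\in\Lambda}R_\lambda(\pi).
$$

The *excess regret* of $\hat\pi$ is $\max_\lambda R_\lambda(\hat\pi)-R^*$.

### 3.3 Data-Generating Processes

Each source supplies $m$ i.i.d. records $(X_i^s,A_i^s,Y_i^s)$, independently of the other sources. The action is drawn from a logging policy $e_s(\cdot\mid X_i^s)$, and $Y_i^s$ is the reward of that action. Propensities are not recorded. We write $n=km$ and

$$
\mathfrak s=k\max_{\lambda\in\Lambda}\|\lambda\|_2^2,\qquad D=d+\log|\Lambda|.
$$

Here $\mathfrak s$ is the mixture-agnostic skewness of Carranza and Athey for equal sample sizes.

### 3.4 Data Assumptions

**Assumption 1 (Unconfoundedness).** In every source, $A$ is independent of $(Y(-1),Y(+1))$ given $X$.

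**Assumption 2 (Greedy Logging with Exploration).** For a known $\gamma\in(0,1)$ and a known class $\mathcal H$ of maps $\mathcal X\to\{\pm1\}$, each source has an unknown *logging rule* $h_s\in\mathcal H$ with

$$
e_s(a\mid x)=\tfrac12\bigl(1+\gamma a h_s(x)\bigr).
$$

A source therefore follows its rule with probability $\gamma$ and otherwise acts uniformly at random, so overlap holds. Unless stated otherwise, $|\mathcal H|\le2^q$ for an integer $1\le q\le m$.

**Assumption 3 (Many Sources).** $\mathfrak sD\le\sqrt k$.

For the uniform mixture and $d=1$, Assumption 3 holds for every $k$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$.

## 4 APPROACH

### 4.1 Nuisance Parameters

The inverse propensity is affine in the logging rule:

$$
\frac1{e_s(a\mid x)}=\frac{2(1-\gamma ah_s(x))}{1-\gamma^2}.
$$

If we substitute an estimate $\hat h_s$, the error that survives averaging over sources is controlled by the *bias* $\|\mathbb E\hat h_s-h_s\|_1$. The norm is that of $L_1(P_s)$.

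For an estimate with values in $[-1,1]$, the error at each $x$ has a fixed sign, so the bias equals the risk $\mathbb E\|\hat h_s-h_s\|_1$. If $\mathcal H$ shatters $q\ge2$ points, the worst-case risk is at least $cq/m$ (Anthony and Bartlett, 1999, Chapter 5). To do better, the estimate must leave $[-1,1]$.

### 4.2 Policy Value and Regret Estimators

Each source holds out $m_1=\lfloor m/3\rfloor$ *evaluation records* and computes $\hat h_s$ from the rest. Summing over the evaluation records, define

$$
\hat Q_\lambda(\pi)=\sum_s\frac{\lambda_s}{m_1}\sum_{i}Y_i^s\,\mathbf 1\{A_i^s=\pi(X_i^s)\}\,\frac{2(1-\gamma A_i^s\hat h_s(X_i^s))}{1-\gamma^2},
$$

and let $\hat R_\lambda(\pi)=\max_{\pi'\in\Pi}\hat Q_\lambda(\pi')-\hat Q_\lambda(\pi)$.

### 4.3 Optimization Objective

We return an exact minimizer

$$
\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\lambda\in\Lambda}\hat R_\lambda(\pi).\tag{1}
$$

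## 5 ALGORITHM

This section constructs $\hat h_s$, and we drop the source index. Sections 5.1 and 5.2 assume noiseless examples $(X,h(X))$. Section 5.3 removes that assumption.

### 5.1 Signed Rejection Sampling

Fix $\psi:\mathcal X\times\{\pm1\}\to[0,1]$ and let $p=\mathbb E\psi(X,h(X))$. A rejection sampler with budget $t$ reads $t$ examples, accepts each with probability $\psi$, and returns the first one accepted. It fails with probability $(1-p)^t$. Otherwise its output has the law $P_\psi$ obtained by reweighting the examples by $\psi$.

For integers $\ell,b\ge1$, let $U_{\ell-1}$ be the Chebyshev polynomial of the second kind, and put

$$
f_{\ell,b}(p)=y\left(\frac{U_{\ell-1}(\sqrt y)}{\ell}\right)^2=\sum_{t\le \ell b}c_t(1-p)^t,\qquad y=(1-p)^b.\tag{2}
$$

Lemma 4 shows that $\sum_tc_t=1$ and $0\le f_{\ell,b}\le1$ on $[0,1]$. Combining the output laws of the rejection samplers with the signed weights $c_t$ therefore gives a probability law. We call it the *ideal $(\ell,b)$-sampler*. It fails with probability $f_{\ell,b}(p)$ and otherwise returns a draw from $P_\psi$. It finds events of probability about $1/(\ell^2b)$, although no budget exceeds $\ell b$.

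### 5.2 Signed Vote

Fix integers $I,I'\ge0$, and let $J=I+I'$, $\ell_j=4^{(j-I)_+}$ and $b_j=16^{\min(j,I)}$. Let $\phi(\alpha)=(\alpha-\frac14)_+^{16}$, and let $C_1$ be a large absolute integer.

> **Algorithm 1: $\mathrm{Vote}_j(\mathcal V)$**, for a nonempty $\mathcal V\subseteq\mathcal H$
>
> 1. If $j=0$, return a list containing one fixed member of $\mathcal V$.
> 2. Let $\mathbf g_1=\mathrm{Vote}_{j-1}(\mathcal V)$.
> 3. Let $\psi(x,y)=\phi(\alpha)$, where $\alpha$ is the fraction of $g\in\mathbf g_1$ with $g(x)\ne y$. Call the ideal $(\ell_j,b_j)$-sampler $C_1q$ times.
> 4. Let $\mathcal V'$ consist of the members of $\mathcal V$ that fit all returned examples. If there are none, let $\mathcal V'=\mathcal V$.
> 5. Let $\mathbf g_2=\mathrm{Vote}_{j-1}(\mathcal V')$ and return the concatenation of $\mathbf g_1$ and $\mathbf g_2$.

We cannot run the ideal sampler on so few examples, but we can reproduce its expectations. The number and order of sampler calls in $\mathrm{Vote}_J$ are fixed. Reserve a separate block of $\ell_jb_j$ examples for each call at level $j$.

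For a vector $\iota$ of budgets, one per call, run the algorithm with ordinary rejection samplers. Let $F_\iota$ be the majority vote of the resulting list, with ties sent to $+1$. Let $c_\iota$ be the product of the corresponding coefficients in (2). The *signed vote* is

$$
G=\sum_\iota c_\iota F_\iota.
$$

Given $N$ examples and a parameter $r$, Proposition 1 chooses $I$ and $I'$ so that $\sum_\iota|c_\iota|\le e^r$ and the bias is $O(q^2/(Nr))$.

### 5.3 Logging Rule Estimation

Let $B=8e/\gamma$, $K=2e^2B^2$ and $N=\lfloor\gamma^2m_1/(2K)\rfloor$. The three blocks below are disjoint from one another and from the evaluation records.

> **Algorithm 2: Low-Bias Logging Rule Estimate**, for an integer $q\le r\le N$
>
> 1. *Pilot.* On $m_1$ records, find the rule $g_0\in\mathcal H$ that agrees with the most logged actions.
> 2. *Screening.* On $N$ further contexts, let $\mathcal H_0$ be the set of rules that differ from $g_0$ at most $r$ times.
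> 3. *Candidate labels.* On $N$ further records, let $T_g=\{i:g(X_i)\ne g_0(X_i)\}$. Let $\mathcal T$ contain all subsets of the sets $T_g$ with $g\in\mathcal H$ and $|T_g|\le r$.
> 4. For $T\in\mathcal T$, let $G_T$ be the signed vote for the class $\mathcal H_0$ on these contexts, using the labels of $g_0$ flipped on $T$.
> 5. With $Z_i=\frac12(1-g_0(X_i)A_i/\gamma)$, return
>
> $$
> \hat h=g_0+\sum_{T\in\mathcal T}\Omega_T\,(G_T-g_0),\qquad \Omega_T=\sum_{S\in\mathcal T:\,S\supseteq T}(-1)^{|S\setminus T|}\prod_{i\in S}Z_i.
> $$

## 6 REGRET BOUNDS

Complete proofs are in Appendices A–C.

### 6.1 Logging Cost

**Definition 2 (Logging Cost).** Let

$$
L=\min\{m,\ q+\lceil\log k\rceil\},\qquad \beta=\frac{q^2}{mL}.
$$

**Definition 3 (Stump Model).** Contexts are pairs $(w,u)\in\mathcal W\times\{\pm1\}^{2^q}$. Policies in $\Pi$ depend only on $w$. The class $\mathcal H$ consists of the $2^q$ coordinates of $u$.

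In the stump model, each source bases its decisions on one unknown binary covariate.

### 6.2 Regret Lower Bound

**Theorem 1 (Lower Bound).** *Consider the stump model with any $\Pi$ and $\Lambda$ satisfying Assumption 3. For every learning rule $\hat\pi$, there is an instance satisfying Assumptions 1 and 2 such that $R^*=0$ and*

$$
\mathbb P\Bigl(\min_{\lambda\in\Lambda}R_\lambda(\hat\pi)\ge c\beta\Bigr)\ge\frac14.
$$

*The outcome regressions of this instance belong to a fixed, known class of $2^{q+1}$ functions.*

On these instances, least squares estimates both nuisances with mean squared error $O(q/m)$. They therefore meet the nuisance rate condition of Carranza and Athey whenever $q=o(\sqrt m)$. The usual bound on the doubly robust remainder is $O(q/m)$, and Theorem 1 shows that no method improves on it while $\log k\lesssim q$.

### 6.3 Regret Upper Bound

**Theorem 2 (Upper Bound).** *Suppose Assumptions 1–3 hold. There are estimates $\hat h_s$, each computed from its own source alone, for which the policy (1) satisfies*

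$$
\mathbb E\max_{\lambda\in\Lambda}R_\lambda(\hat\pi)\le R^*+C\sqrt{\frac{\mathfrak sD}{n}}+C\beta
$$

*in each of the following cases:*

*(a) $|\mathcal H|\le2^q$.*

*(b) $\mathcal H$ has VC dimension at most $q$, and $\log k\ge C'm$ for a constant $C'$ depending only on $\gamma$.*

The outcome regressions in Theorem 2 are arbitrary. Together, the theorems show that the worst-case logging cost is not reduced by sharing nuisance estimation across sources, or by knowing the outcome class of Theorem 1.

**Corollary 1 (Minimax Rate).** *In the stump model with the single uniform mixture and $d\le\sqrt k$, the minimax expected regret has order*

$$
\sqrt{\frac dn}+\frac{q^2}{m\min\{m,\ q+\log k\}}.
$$

*For $d=1$, it is $O(n^{-1/2})$ along a sequence of problems if and only if $k=O\bigl(m(q+\log m)^2/q^4\bigr)$.*

Even with two candidate rules, the total-data rate thus requires $m\gtrsim\sqrt n/\log n$. This does not contradict a theorem for a fixed set of sources. It shows how far such a theorem can be extended.

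### 6.4 Proof Sketch

For Theorem 1, each source has an effect only on a rare region of mass $p$. Contexts there encode points of a random $j$-dimensional subspace of $\mathbb F_2^q$, and the logging rule is a random parity. The sign of the effect is invisible unless the sampled points are linearly dependent.

The signal carried by $t$ rare points is a polynomial of degree at most $t$ in $2^{-j}$ that vanishes at zero. Mixing over $j$ cancels the signal for all $t\le q$ and loses only a constant factor in the mean effect. Mixing over $p$ then only needs to cancel the powers $p^{q+1},\dots,p^L$. Leaving the lower powers unconstrained gains the factor $q^2$.

For Theorem 2, each level of Algorithm 1 divides the error bound by 16. Above level $I$, it multiplies both the sample budget and the bound on $\log\sum_\iota|c_\iota|$ by only 4. This gives bias $q^2/(mr)$ with weights of size $e^r$. Algorithm 2 removes the label noise at a further cost of $e^{O(r)}$. Averaging over $k$ sources absorbs these weights when $r$ is a small multiple of $L$.

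## 7 CONCLUSION

Unknown source-specific logging rules add a term of exact order $q^2/(m\min\{m,q+\log k\})$ to the regret of multi-source policy learning. More sources can lower this term from $q/m$ to $(q/m)^2$. Any further reduction requires larger sources or more information, such as recorded propensities.

## A AUXILIARY RESULTS

**Lemma 1 (VC bounds; Haussler, 1995; van der Vaart and Wellner, 1996).** *Let a class of sets have VC dimension at most $v\ge1$. Under any measure of total mass at most one, it has an $\epsilon$-cover in symmetric difference of size at most $e(v+1)(2e/\epsilon)^v$, for $0<\epsilon\le1$. For $t$ i.i.d. observations, the expected largest difference between empirical and true probabilities over the class is at most an absolute constant times $\sqrt{v/t}$.*

**Lemma 2 (V. A. Markov's inequality; see Borwein and Erdélyi, 1995).** *If a polynomial of degree at most $L$ is bounded by $\epsilon$ in absolute value on $[0,1]$, its coefficient of $x^l$, for $l\ge1$, has absolute value at most*

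$$
\epsilon\,\frac{(2L)^{2l}}{(2l)!}\le\epsilon\,(eL/l)^{2l}.
$$

This is the bound $\|f^{(l)}\|_\infty\le L^{2l}\|f\|_\infty/(2l-1)!!$ on $[-1,1]$, rescaled to $[0,1]$.

**Lemma 3 (Grouped empirical process).** *Let the finite arrays $(\zeta_{si},X_{si},A_{si})_i$ be independent across $s$, with bounded $\zeta_{si}$. Put*

$$
\Delta_s(\pi)=\sum_i\zeta_{si}\mathbf 1\{\pi(X_{si})=A_{si}\},\qquad M=\max_s\sum_i|\zeta_{si}|.
$$

*If every $\lambda\in\Lambda$ has $\|\lambda\|_2\le\varrho$, then*

$$
\mathbb E\max_\lambda\sup_\pi\Bigl|\sum_s\lambda_s\bigl(\Delta_s(\pi)-\mathbb E\Delta_s(\pi)\bigr)\Bigr|\le C\varrho\sqrt D\;\mathbb EM.
$$

*Proof.* Symmetrize over $s$ and condition on the arrays. The resulting Rademacher process is indexed by the vectors $(\lambda_s\Delta_s(\pi))_s$, whose norms are at most $\varrho M$. For fixed $\lambda$, Cauchy–Schwarz gives

$$
\sum_s\lambda_s^2\bigl(\Delta_s(\pi)-\Delta_s(\pi')\bigr)^2\le M\sum_{s,i}\lambda_s^2|\zeta_{si}|\,\mathbf 1\{\pi(X_{si})\ne\pi'(X_{si})\}.
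$$

The right side equals $\varrho^2M^2\nu_\lambda(\pi\ne\pi')$ for a measure $\nu_\lambda$ of mass at most one. By Lemma 1, the index set has an $\epsilon\varrho M$-cover of size at most $|\Lambda|e(d+1)(2e/\epsilon^2)^d$. Dudley's entropy bound gives $C\varrho M\sqrt D$. Take expectations. ∎

## B BOUNDING MIXTURE REGRET FROM ABOVE

### B.1 The Ideal Sampler

**Lemma 4.** *The function $f=f_{\ell,b}$ in (2) is a polynomial of degree $\ell b$, with $\sum_tc_t=1$ and $\sum_t|c_t|\le9^{\ell-1}$. On $[0,1]$ it satisfies $0\le f\le1$, and $f(p)\le\frac12$ whenever $p\ge4/(\ell^2b)$.*

*Proof.* The polynomial $U_{\ell-1}^2$ is even and has degree $2\ell-2$, which gives the degree of $f$. The recurrence $U_{i+1}(x)=2xU_i(x)-U_{i-1}(x)$ shows that the absolute coefficients of $U_i$ sum to at most $3^i$. Since $U_{\ell-1}(1)=\ell$, we have $\sum_tc_t=f(0)=1$.

Writing $y=\cos^2\theta$ gives

$$
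0\le f=y\,\frac{\sin^2\ell\theta}{\ell^2\sin^2\theta}\le\min\Bigl\{y,\ \frac1{\ell^2(1-y)}\Bigr\}.
$$

Let $p\ge4/(\ell^2b)$. If $y\le\frac12$, we are done. Otherwise $y(1+bp)\le1$ implies $1-y\ge bpy\ge2/\ell^2$, so again $f\le\frac12$. ∎

### B.2 Bounding the Bias with Noiseless Labels

**Proposition 1.** *Let $\mathcal H$ have VC dimension at most $q$, and let $q\le r\le N$. There is a signed vote $G=\sum_\iota c_\iota F_\iota$ on $N$ examples with $\sum_\iota c_\iota=1$ and $\sum_\iota|c_\iota|\le e^r$. For arbitrary input labels, each $F_\iota$ is a majority vote of members of $\mathcal H$. For i.i.d. contexts labeled by any $h\in\mathcal H$,*

$$
\|\mathbb EG-h\|_1\le\frac{Cq^2}{Nr}.
$$

*Proof.* **Reduction to the ideal algorithm.** The output of Algorithm 1 is determined by the sequence of sampler outputs. The probability of such a sequence is a product of conditional probabilities, one per call. For the ideal sampler, each factor is the $c_t$-weighted sum of the corresponding factors for rejection samplers.

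Expanding the product gives $\mathbb EG(x)=\mathbb EF(x)$, where $F$ is the majority vote produced with ideal samplers. Therefore

$$
\|\mathbb EG-h\|_1=2\,\mathbb EP(F\ne h).
$$

**A potential inequality.** For a list of rules, let $\alpha(x)$ be the fraction that differ from $h$ at $x$. Let $\Phi_j$ be the supremum, over $\mathcal V\ni h$, of $\mathbb E\int\phi(\alpha)\,dP$ for the ideal run of $\mathrm{Vote}_j(\mathcal V)$. If $\alpha_1,\alpha_2$ correspond to $\mathbf g_1,\mathbf g_2$, then

$$
\phi\Bigl(\frac{\alpha_1+\alpha_2}2\Bigr)\le2^{-16}\phi(\alpha_1)+(3/4)^{16}\phi(\alpha_2)+2^{12}\phi(\alpha_1)\,\alpha_2.\tag{3}
$$

To check this, put $v_i=(\alpha_i-\frac14)_+$. The left side is at most $((v_1+v_2)/2)^{16}$. If $v_2=0$, the first term bounds it. If $v_1\le v_2/2$, the second term does. Otherwise $v_2<2v_1$ and $\alpha_2>\frac14$, so the third term does, because $4(3/2)^{16}<2^{12}$.

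**The cross term.** Condition on $\mathbf g_1$ and let $p=\int\phi(\alpha_1)\,dP$. If $p<4\cdot16^{-j}$, then $\int\phi(\alpha_1)\alpha_2\,dP\le4\cdot16^{-j}$.

Suppose instead that $p\ge4\cdot16^{-j}$. All members of $\mathbf g_2$ lie in $\mathcal V'$, so

$$
\int\phi(\alpha_1)\alpha_2\,dP\le p\sup_{g\in\mathcal V'}P_\psi(g\ne h).
$$

Since $\ell_j^2b_j=16^j$, each call succeeds with probability at least $\frac12$ by Lemma 4. There are at least $C_1q/4$ successes, except with probability $e^{-C_1q/8}$. Given their number, the returned examples are i.i.d. from $P_\psi$, and every member of $\mathcal V'$ fits them. By Lemma 1, the supremum has expectation at most $2^{-18}$ once $C_1$ is large enough.

**Solving the recursion.** In the ideal run, $h\in\mathcal V'$ always. Since $2^{-16}+(3/4)^{16}+2^{-6}<1/32$, inequality (3) gives

$$
\Phi_j\le\Phi_{j-1}/32+2^{14}16^{-j}.
$$

With $\Phi_0\le1$, induction yields $\Phi_j\le2^{15}16^{-j}$. A wrong majority has $\phi(\alpha)\ge4^{-16}$. Hence $\mathbb EP(F\ne h)\le C16^{-J}$.

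**Choosing the parameters.** Level $j$ makes $2^{J-j}C_1q$ calls, and $\ell_jb_j\le4^{j-J}\ell_Jb_J$. The number of reserved examples is therefore at most $2C_1q\,4^{I'}16^I$. By Lemma 4, $\sum_\iota c_\iota=1$ and

$$
\log\sum_\iota|c_\iota|\le C_1q\log9\sum_{I<j\le J}2^{J-j}4^{j-I}\le5C_1q\,4^{I'}.
$$

The sum is empty when $I'=0$.

If $N<2C_1q$, any fixed rule satisfies the proposition. Otherwise let $I'$ be the largest nonnegative integer with $5C_1q4^{I'}\le r$, or zero if there is none. Then let $I$ be the largest nonnegative integer with $2C_1q4^{I'}16^I\le N$. Both budgets are respected, and

$$
16^J=4^{I'}\cdot4^{I'}16^I\ge\frac r{20C_1q}\cdot\frac N{32C_1q}.\qquad∎
$$

### B.3 Bounding the Bias with Logged Actions

**Lemma 5 (Pilot).** *The pilot error $\rho=P(g_0\ne h)$ satisfies $\mathbb Ee^{\gamma^2m_1\rho/2}\le2^q$.*

*Proof.* The pilot maximizes the likelihood. If $P(g\ne h)=v$, Markov's inequality for the square root of the likelihood ratio gives

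$$
\mathbb P(g_0=g)\le\bigl(1-v+v\sqrt{1-\gamma^2}\bigr)^{m_1}\le e^{-\gamma^2m_1v/2}.
$$

Multiply by $e^{\gamma^2m_1v/2}$ and sum over $g$. ∎

Let $\hat P$ be the empirical distribution of the evaluation contexts, and put $M=\int|\hat h-h|\,d\hat P$.

**Proposition 2.** *The output of Algorithm 2 satisfies*

$$
\|\mathbb E\hat h-h\|_1\le\frac{Cq^2}{Nr},\qquad M\le6B^r\hat\rho,
$$

*where $\hat\rho\in[0,1]$ is a random variable with $\mathbb Ee^{N\hat\rho/4}\le e^{3r}$.*

*Proof.* **Removing the noise.** Condition on everything used by Algorithm 2 except the actions in its third block. The $Z_i$ are then independent, with means $\mathbf 1\{i\in T_h\}$. If $|T_h|\le r$, all subsets of $T_h$ lie in $\mathcal T$, and the conditional mean of $\Omega_T$ is

$$
\sum_{S:\,T\subseteq S\subseteq T_h}(-1)^{|S\setminus T|}=\mathbf 1\{T=T_h\}.
$$

On this event, the conditional mean of $\hat h$ is $\tilde h$, the signed vote for $\mathcal H_0$ computed from the true labels.

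**Size of the estimate.** We have $|Z_i|\le1/\gamma$ and $|\mathcal T|\le2^{q+r}$. Hence

$$
e^r\sum_T|\Omega_T|\le e^r2^{q+r}(2/\gamma)^r\le B^r.
$$

Put $v_g=P(g\ne g_0)$ and $\bar\rho=\max_{g\in\mathcal H_0\cup\{h\}}v_g$. Define $\hat\rho$ in the same way with $\hat P$ in place of $P$.

A majority vote differs from $g_0$ only where at least half its members do. Thus $\|F_\iota-g_0\|_1\le4\bar\rho$, and so $\|\hat h-g_0\|_1$ and $\|\tilde h-g_0\|_1$ are at most $4B^r\bar\rho$. The same argument applies under $\hat P$. We obtain

$$
\|\hat h-h\|_1\le6B^r\bar\rho,\qquad\|\hat h-\tilde h\|_1\le8B^r\bar\rho,\qquad M\le6B^r\hat\rho.\tag{4}
$$

**Radius of the screened class.** A Chernoff bound gives $\mathbb P(g\in\mathcal H_0\mid g_0)\le e^{r-Nv_g/2}$. Using Lemma 5 for the term $g=h$,

$$
\mathbb E\sum_{g\in\mathcal H_0\cup\{h\}}e^{Nv_g/2}\le2^qe^r+2^q\le e^{3r}.\tag{5}
$$

It follows that $\mathbb E\bar\rho^2\le Cr^2/N^2$. Given the first two blocks, the mean of $e^{N\hat P(g\ne g_0)/4}$ is

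$$
\bigl(1+v_g(e^{N/(4m_1)}-1)\bigr)^{m_1}\le e^{Nv_g/2}.
$$

So (5) also gives $\mathbb Ee^{N\hat\rho/4}\le e^{3r}$.

**Failure events.** Let $\mathcal B_1=\{h\notin\mathcal H_0\}$ and $\mathcal B_2=\{|T_h|>r\}$. Each says that a variable which is binomial $(N,\rho)$ given the pilot exceeds $r$. Since $KN\le\gamma^2m_1/2$, Lemma 5 yields

$$
\mathbb P(\mathcal B_i)\le K^{-r}\,\mathbb Ee^{KN\rho}\le2^qK^{-r}\le(eB)^{-2r}.
$$

By the first step,

$$
\mathbb E\hat h-h=\mathbb E[(\tilde h-h)\mathbf 1_{\mathcal B_1^c}]+\mathbb E[(\hat h-h)\mathbf 1_{\mathcal B_1}]+\mathbb E[(\hat h-\tilde h)\mathbf 1_{\mathcal B_1^c\cap\mathcal B_2}].
$$

Apply Proposition 1 conditionally on the first two blocks. It bounds the norm of the first term by $Cq^2/(Nr)$. By (4) and Cauchy–Schwarz, the other two terms have norm at most

$$
CB^r(eB)^{-r}\,\frac rN\le\frac C{Nr}.\qquad∎
$$

### B.4 Proof of Theorem 2

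If $m<3$, then $\beta\ge\frac14$ and the claim is trivial. Assume $m\ge3$.

**From bias to regret.** The excess regret of (1) is at most $4\max_\lambda\sup_\pi|\hat Q_\lambda(\pi)-Q_\lambda(\pi)|$. Let $\tilde Q_\lambda$ be the estimator that uses the true rules $h_s$. It is unbiased by Assumption 1. Apply Lemma 3 with each record as its own group and with weights $\lambda_s/m_1$. The expected uniform error of $\tilde Q$ is then at most $C\sqrt{\mathfrak sD/n}$.

The difference $\hat Q_\lambda-\tilde Q_\lambda$ equals $\sum_s\lambda_s\Delta_s$, with

$$
\zeta_{si}=-\frac{2\gamma}{(1-\gamma^2)m_1}\,A_i^sY_i^s\,(\hat h_s-h_s)(X_i^s).
$$

The evaluation records are independent of $\hat h_s$, so $|\mathbb E\Delta_s(\pi)|\le C\|\mathbb E\hat h_s-h_s\|_1$. Apply Lemma 3 with the sources as groups. Assumption 3 gives $\varrho\sqrt D\le k^{-1/4}$. The expected excess regret is therefore at most

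$$
C\Bigl(\sqrt{\mathfrak sD/n}+\max_s\|\mathbb E\hat h_s-h_s\|_1+k^{-1/4}\,\mathbb E\max_sM_s\Bigr).\tag{6}
$$

Let $c_0=\min\{1/4,\ 1/(16\log B),\ \gamma^2/(12K)\}$.

**Part (a), when $c_0L<q$.** Take $\hat h_s$ to be the pilot. Given the pilot, $m_1M_s/2$ is binomial $(m_1,\rho_s)$. Lemma 5 implies $\mathbb Ee^{\gamma^2m_1M_s/8}\le2^q$. Hence

$$
\mathbb E\max_sM_s\le C\min\{1,(q+\log k)/m\}\le CL/m\le C\beta.
$$

The bias is at most $\mathbb EM_s$, so (6) proves the claim.

**Part (a), when $c_0L\ge q$.** Use Algorithm 2 with $r=\lfloor c_0L\rfloor$. Then $q\le r\le N$, $r\ge c_0L/2$ and $N\ge cm$. Proposition 2 bounds the bias by $C\beta$.

Next, $L\le2q+\log k$ and $q\le L/4$ imply $L\le2\log k$. Thus $B^r\le k^{1/8}$. Proposition 2 also gives

$$
\mathbb E\max_s\hat\rho_s\le\min\{1,\ 4(3r+\log k)/N\}\le CL/m.
$$

The last term of (6) is therefore at most $Ck^{-1/8}L/m$. Since $L\le2\log k$, this is at most $C/(mL)\le C\beta$.

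**Part (b).** We take $C'\ge1$, so that $\beta=q^2/m^2$. The claim is trivial if $q>m_1$. Otherwise skip steps 1 and 2 of Algorithm 2. Take any $g_0\in\mathcal H$, put $\mathcal H_0=\mathcal H$ and $r=N=m_1$, and let $\mathcal T$ contain all subsets of $[N]$.

The noise removal is now always exact, so Proposition 1 bounds the bias by $Cq^2/m^2$. Also $\sum_T|\Omega_T|\le(4/\gamma)^N$, which gives $M_s\le4B^m$. For large enough $C'$ we have $k^{-1/4}B^m\le m^{-2}$, and (6) finishes the proof. ∎

## C BOUNDING MIXTURE REGRET FROM BELOW

### C.1 Hard Sources

Fix $w_0\in\mathcal W$ at which two policies in $\Pi$ differ. Index the coordinates of $u$ by $\sigma\in\mathbb F_2^q$. Identify $v\in\mathbb F_2^q$ with the context having $w=w_0$ and $u_\sigma=(-1)^{\langle\sigma,v\rangle}$. Let $\perp$ be the context having $w=w_0$ and $u\equiv-1$. These contexts are distinct, and the stump $h_\sigma$ satisfies $h_\sigma(v)=(-1)^{\langle\sigma,v\rangle}$.

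A source of *type* $(p,j,\xi)\in[0,1]\times\{0,\dots,q\}\times\{\pm1\}$ is generated as follows. Draw a uniform $j$-dimensional subspace $E\subseteq\mathbb F_2^q$ and an independent uniform $\sigma$. The logging rule is $h_\sigma$. A context is $\perp$ with probability $1-p$. Otherwise it is uniform on $E$, and we call it *rare*.

Rewards take values $\pm1$, with means

$$
\mu(\perp;a)=0,\qquad\mu(v;a)=\xi\,\frac{\gamma a-h_\sigma(v)}{1+\gamma}.
$$

These regressions are indexed by $(\xi,\sigma)$, so they form a class of size $2^{q+1}$. The value of action $+1$ exceeds that of action $-1$ by

$$
\frac{2\gamma}{1+\gamma}\,\xi p.\tag{7}
$$

At a rare context $v$, direct multiplication gives

$$
\mathbb P(A=a,Y=y\mid v)=\tfrac14\Bigl(1+h_\sigma(v)\bigl[\gamma a-\xi(1-\gamma)y\bigr]\Bigr).\tag{8}
$$

Records at $\perp$ have the same law in every source.

**Lemma 6.** *Consider the law of $t$ rare records, averaged over $E$ and $\sigma$. The difference between these laws for $\xi=+1$ and $\xi=-1$ equals $\delta_t(2^{-j})$, where $\delta_t$ is a vector-valued polynomial of degree at most $t$ with $\delta_t(0)=0$.*

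*Proof.* Let $v_1,\dots,v_t$ have rank $l$, and put $z=2^{-j}$. The probability of this tuple is

$$
z^t\,\mathbb P(v_1,\dots,v_t\in E)=z^t\prod_{i=0}^{l-1}\frac{2^j-2^i}{2^q-2^i}=z^{t-l}\prod_{i=0}^{l-1}\frac{1-2^iz}{2^q-2^i}.
$$

The formula remains valid when $l>j$, since both sides vanish. It is a polynomial of degree $t$, and it vanishes at $z=0$ unless $l=t$.

The conditional law of the actions and rewards given the tuple does not depend on $j$. If $l=t$, the signs $h_\sigma(v_i)$ are independent and uniform. By (8), this conditional law is then uniform for both values of $\xi$, so such tuples contribute nothing to the difference. ∎

### C.2 Two Signed Measures

**Lemma 7 (Richardson extrapolation).** *There are $a_0,\dots,a_q$ with $\|a\|_1\le9$ such that $\sum_ja_jf(2^{-j})=f(0)$ for every polynomial $f$ of degree at most $q$. In particular, $\sum_ja_j=1$.*

*Proof.* Lagrange interpolation gives $a_j=\prod_{i\ne j}(1-2^{i-j})^{-1}$. The factors with $i<j$ have product at most $\prod_{l\ge1}(1-2^{-l})^{-1}<3.5$. Those with $i>j$ have absolute product $\prod_{l=1}^{q-j}(2^l-1)^{-1}$. Summed over $j$, the latter products give at most $1+1+\frac13+\frac1{21}+\dots<2.5$. ∎

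**Lemma 8.** *For integers $1\le q\le L$, there is a signed measure $\nu$ on $[0,1]$ with $|\nu|([0,1])=1$ such that*

$$
\int x^l\,d\nu=0\quad(q<l\le L),\qquad\int x\,d\nu\ge\frac{q^2}{30L^2}.
$$

*Proof.* Let $f$ lie in the span of $x^{q+1},\dots,x^L$, and let $\epsilon=\sup_{[0,1]}|x-f(x)|$. Put $x_0=q^2/(2e^2L^2)$. Lemma 2, applied to $x-f(x)$, gives

$$
|f(x_0)|\le\epsilon\sum_{l>q}(eL/l)^{2l}x_0^l\le\epsilon\sum_{l>q}2^{-l}\le\epsilon.
$$

Hence $x_0\le2\epsilon$. The uniform distance from $x$ to the span is thus at least $q^2/(4e^2L^2)\ge q^2/(30L^2)$. The Hahn–Banach and Riesz representation theorems provide $\nu$. ∎

### C.3 Indistinguishable Priors

Let $\bar p=L/(2e^2m)$. For $\theta\in\{\pm1\}$, draw the type of each source independently by taking independent $x\sim|\nu|$ and $j\sim|a_j|/\|a\|_1$, and setting

$$
p=\bar px,\qquad\xi=\theta\operatorname{sgn}(a_j)\,\frac{d\nu}{d|\nu|}(x).
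$$

By Lemmas 7 and 8,

$$
\mathbb E_\theta[\xi p]=\theta\tau,\qquad\tau=\frac{\bar p}{\|a\|_1}\int x\,d\nu\ge\frac{\bar p\,q^2}{270L^2}\ge c\beta.\tag{9}
$$

**Proposition 3.** *The laws of the full data under $\theta=+1$ and $\theta=-1$ are within total variation distance $\frac14$. They are identical if $L=m$.*

*Proof.* Consider one source and fix the positions of its $t$ rare records. Apart from the common law of the other records, the difference of the two laws on this event is

$$
\Bigl(\int p^t(1-p)^{m-t}\,d\nu\Bigr)\cdot\frac1{\|a\|_1}\sum_ja_j\delta_t(2^{-j}).
$$

The second factor vanishes for $t\le q$, by Lemmas 6 and 7. It always has $\ell_1$ norm at most 2.

For $t>q$, expand the integrand in powers $p^l$ with $t\le l\le m$. Lemma 8 removes every power with $l\le L$. The total variation distance for one source is therefore at most

$$
\sum_{l=L+1}^m\bar p^{\,l}\sum_{t\le l}\binom mt\binom{m-t}{l-t}=\sum_{l=L+1}^m\binom ml(2\bar p)^l\le\sum_{l=L+1}^me^{-l}.
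$$

This is zero if $L=m$. Otherwise $L\ge1+\log k$, and the sum is at most $1/(e(e-1)k)\le1/(4k)$. Add over the $k$ independent sources. ∎

### C.4 Proof of Theorem 1

Call an instance drawn under $\theta$ *good* if $\theta\sum_s\lambda_s\xi_sp_s\ge\tau/2$ for every $\lambda\in\Lambda$.

**Large $k$.** Use the priors of Section C.3. By Hoeffding's inequality, the probability that the instance is not good is at most

$$
|\Lambda|\exp\Bigl(-\frac{k\tau^2}{8\mathfrak s\bar p^{\,2}}\Bigr).
$$

By (9), $\tau/\bar p\ge1/(270(2+\log k)^2)$. By Assumption 3, $k/\mathfrak s\ge\sqrt k\,(1+\log|\Lambda|)$. The probability is therefore at most $\frac18$ once $k$ exceeds an absolute constant $k_0$.

**Small $k$.** For $k\le k_0$, redefine $\tau=q\log2/(4k_0m)$, which is still at least $c\beta$. Give every source the type $(\tau,q,\theta)$. The instance is then always good.

The contexts have the same law under both priors. By (8), so do the actions and rewards, unless the rare contexts of some source are linearly dependent. Now $t$ uniform vectors are dependent with probability at most $(2^t-1)2^{-q}$. The total variation distance is therefore at most

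$$
k2^{-q}\bigl((1+\tau)^m-1\bigr)\le k2^{-q}\bigl(2^{q/(4k_0)}-1\bigr)\le\tfrac14,
$$

where the last step uses convexity of the exponential.

**Reduction to testing.** In both cases, draw $\theta$ uniformly. Any rule has $\hat\pi(w_0)\ne\theta$ with probability at least $\frac12(1-\frac14)=\frac38$. With probability at least $\frac14$, this happens and the instance is good. Hence there is a good instance on which the rule errs with probability at least $\frac14$.

On a good instance, (7) shows that every $\lambda\in\Lambda$ prefers action $\theta$ by at least $\gamma\tau/(1+\gamma)\ge c\beta$. Thus $R^*=0$, and an error costs at least $c\beta$ under every mixture. ∎

### C.5 Proof of Corollary 1

Theorem 2 gives the upper bound, and Theorem 1 gives the lower bound $c\beta$.

For the remaining term, take identical sources with constant $u$ and $Y(a)=aZ$, where $Z\in\{\pm1\}$ is a label. The data are equivalent to $n$ labeled examples, and regret is twice the excess classification error. For $n\ge d$, the minimax excess error over a class of VC dimension $d$ is at least $c\sqrt{d/n}$ (Anthony and Bartlett, 1999, Chapter 5).

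For $d=1$, the rate is $O(n^{-1/2})$ exactly when $kq^4=O(mL^2)$. This condition forces $k=O(m^3)$ and hence $L=O(q+\log m)$, which gives the stated bound on $k$.

Conversely, assume that bound. If $k\ge\sqrt m$ or $q\ge\log m$, then $L\ge c(q+\log m)$ and the condition holds. Otherwise $kq^4\le\sqrt m\log^4m=O(m)$, and it holds again. ∎

## D ADDITIONAL DISCUSSION

### D.1 Limitations & Future Work

The upper bound uses two actions and a known exploration rate, which make the inverse propensity affine in the logging rule. The lower bound carries over to any larger model, including general finite classes of real-valued propensities. We do not know whether the improvement to $(q/m)^2$ remains possible there.

The logging cost is sharp for the hardest class of a given size, and particular classes may be easier. For infinite VC classes we prove the upper bound only in the last regime. Assumption 3 excludes mixtures concentrated on a few sources, and we claim sharpness of the sampling term only in Corollary 1. Finally, the constants are large and (1) is solved exactly, so the construction establishes what is statistically possible and is not yet a practical method.
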